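# Alpha-Beta HMM Beyond Markov Environments: Asymptotic Minimax Error and a Sharp Worst-Case Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**—The αβ-HMM of Sui et al. is a two-parameter hidden Markov filter intended for changing environments that need not be Markov. We determine how far its worst-case error in such environments can be improved. The hidden state is an arbitrary deterministic sequence of length $T$ that makes at most $S$ switches along the edges of a fixed connected undirected graph on $M$ states. The observation densities are fixed and known, with finite positive pairwise Kullback–Leibler divergences. As $S\to\infty$ and $T/S\to\infty$, the minimax expected number of errors is $(\kappa+o(1))S\log(T/S)$, where $\kappa$ is an explicit maximum cycle ratio. A one-parameter, two-layer filter attains this value with $O(M)$ operations per step and without knowing the graph. The best-tuned αβ-HMM is asymptotically within a factor $\Pi$ of it, where $\Pi$ depends only on the graph. This factor is $2$ for unrestricted switching among $M\ge3$ states and $2M-3$ for nearest-neighbor switching. We construct observation models on which the loss approaches $\Pi$ for every choice of $\alpha$ and $\beta$. On these models an arbitrary $M\times M$ transition matrix cannot avoid the loss either, provided $\beta$ stays above a prescribed positive constant.

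## I. Introduction

Online filters are usually derived from a Markov model of the hidden state and then run on data that do not obey it. Human activities, for example, combine long steady periods with bursts of short transitions. A guarantee for such data should hold wherever the switches fall.

Sui et al. [1] propose the αβ-HMM, which replaces the transition matrix by one exit probability $\alpha$ and raises the likelihood to a power $\beta$. They analyze a constant state and the recovery from a single switch. They also report good performance on periodic and real activity sequences, and they ask for richer low-dimensional surrogates. We determine what any other filter can gain when the state sequence is restricted only by a switching budget and a graph of allowed moves.

Three lines of earlier work are relevant. The first concerns rare Markov transitions. For an irreducible chain with off-diagonal transition probabilities $\varepsilon\lambda_{ij}$ and stationary law $\pi$, Khasminskii and Zeitouni [2] showed, under moment conditions, that the optimal error probability is

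$$
(1+o(1))\,\varepsilon\log(1/\varepsilon)\sum_{i\ne j}\frac{\pi_i\lambda_{ij}}{D(j\|i)},\tag{1}
$$

where $D(j\|i)$ is the divergence between the observation laws. This is the closest earlier result. Recent work gives rates for two Gaussian states with unknown parameters [3], and error bounds for sliding windows that allow any stationary two-state switching law [4]. Formula (1) is governed by isolated switches, so it does not describe bursts.

A second line is expert tracking. The αβ-HMM has the form of the Fixed Share algorithm [5], whose regret bound holds for every placement of the switches. Priors that favor clustered switches, implemented by enlarging the hidden state, are also known [6], [7], and our filter borrows this idea. Those results concern prediction loss. They do not give the sharp number of state-identification errors.

A third line is quickest change detection. We adapt the change-of-measure argument of Lai [8]. The accumulation of divergence across the transient phases of one change appears in [9]. In our problem changes recur, and their delays draw on a common budget.

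To our knowledge, the following results are new. They assume fixed, correctly specified observation densities and the limit $S\to\infty$, $T/S\to\infty$.

- We find the minimax number of errors, including its leading constant, for every connected undirected graph of allowed switches (Theorems 1 and 2).
- We attain it with a two-layer filter that has one parameter and does not use the graph. The same filter attains (1) on slow Markov chains (Remark 1).
- We find the exact worst-case ratio, over observation models, between the error of the best-tuned αβ-HMM and the minimax error (Theorems 3 and 4). The lower bound covers every tuning. It also covers every transition matrix on the original states when $\beta$ is bounded away from zero.

## II. Problem Setup and Development of the Algorithm

### A. Notation

The state set is $\Theta=\{0,\dots,M-1\}$ with $M\ge2$, and intervals of times contain only integers. We write
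$$\varepsilon=S/T,\qquad L=\log(T/S),\qquad \ell=\log(1/\alpha).$$
Unless stated otherwise, limits are taken as $S\to\infty$ and $T/S\to\infty$, with the graph and the observation model fixed. Constants $c,C>0$ may depend on the model and on a fixed accuracy parameter $\eta$. They do not depend on $T$, $S$, $\alpha$ or the state sequence.

### B. Problem Formulation and Assumptions

Given a deterministic sequence $\theta_1,\dots,\theta_T$, the observations $\xi_t$ are independent, and $\xi_t$ has the known density $f_{\theta_t}$.

**Assumption 1 (Finite, Positive Divergences).** For $i\ne j$, $D(j\|i):=\int f_j\log(f_j/f_i)\in(0,\infty)$.

Put $D_j=\min_{i\ne j}D(j\|i)$ and $D_{\min}=\min_jD_j$. A *switch* is a time $t$ with $\theta_t\ne\theta_{t-1}$, and a *dwell* is a maximal interval on which $\theta$ is constant.

**Assumption 2 (Admissible Sequences).** The sequence has at most $S$ switches. Each follows an edge of a connected undirected graph $G$ on $\Theta$, whose graph distance is denoted by $d$.

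A filter $F$ outputs $\hat\theta_t$ from $\xi_1,\dots,\xi_t$. It may be randomized and may depend on the densities, $G$, $T$ and $S$. Define

$$
\mathrm{Err}(F,\theta)=\sum_{t=1}^T\mathbb P_\theta[\hat\theta_t\ne\theta_t],\qquad
R(F)=\max_{\theta\text{ admissible}}\mathrm{Err}(F,\theta),\qquad R^\star=\inf_FR(F).\tag{2}
$$

Let $w(i,j)=1/D(j\|i)$ for $i\ne j$, and let $w(i,i)=0$. The constant that governs $R^\star$ is

$$
\kappa=\max\frac{\sum_{a=1}^p w(m_a,m_{a+1})}{\sum_{a=1}^p d(m_a,m_{a+1})}.\tag{3}
$$

The maximum is over distinct states $m_1,\dots,m_p$ with $p\ge2$ and $m_{p+1}=m_1$. Consecutive states need not be adjacent in $G$. Any finite sequence of states decomposes into such cycles and one simple path. Hence

$$
\sum_a w(m_a,m_{a+1})\le\kappa\sum_a d(m_a,m_{a+1})+M/D_{\min},\tag{4}
$$

and the last term can be dropped for a closed sequence.

### C. From the Equal-Exit Surrogate to a Two-Layer Surrogate

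A tempered HMM filter with stochastic matrix $P=[p_{im}]$ computes

$$
\tilde\mu_t(m)=\sum_i p_{im}\,\mu_{t-1}(i),\qquad \mu_t(m)\propto\tilde\mu_t(m)\,f_m(\xi_t)^\beta .\tag{5}
$$

We say that a state *leads* if its belief is maximal. The filter outputs a leading state, with ties broken arbitrarily. The **αβ-HMM** is the case $\tilde\mu_t(m)=(1-\alpha M)\mu_{t-1}(m)+\alpha$, with $0\le\alpha\le1/M$, $\beta>0$ and a uniform initial belief.

Our filter keeps a *settled* weight $a_t(m)$ and a *recent* weight $b_t(m)$ for each state. For small $\alpha>0$, set $\delta=1/\ell$ and $\gamma=1/\ell^4$. The **two-layer filter** is

$$
\begin{aligned}
a_t(m)&\propto f_m(\xi_t)\big[(1-(M-1)\alpha)\,a_{t-1}(m)+\delta\, b_{t-1}(m)\big],\\
b_t(m)&\propto f_m(\xi_t)\Big[(1-\delta-(M-1)\gamma)\,b_{t-1}(m)+\sum_{i\ne m}\big(\alpha\, a_{t-1}(i)+\gamma\, b_{t-1}(i)\big)\Big].
\end{aligned}\tag{6}
$$

The $2M$ weights are normalized together and may be initialized arbitrarily. The output maximizes $a_t(m)+b_t(m)$, and one update takes $O(M)$ operations.

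This is the Bayes filter of a chain in which every jump lands in the recent layer. Each possible jump has probability $\alpha$ from a settled state and $\gamma$ from a recent state. A recent state settles with probability $\delta$.

## III. Minimax Error under Arbitrary Switching

Assumptions 1 and 2 are in force from now on.

### A. A Lower Bound for Every Filter

An unexpected move from $i$ to $j$ takes about $Lw(i,j)$ samples to detect and uses $d(i,j)$ switches. Repeating the best cycle in (3) gives the following bound.

**Theorem 1.** $R^\star\ge(\kappa-o(1))\,SL$.

*Proof:* See Supplementary Material I.

### B. Error of the Two-Layer Filter

Fix $\eta\in(0,1/2]$, and let $H=(1+2\eta)\ell$ and $n=\lceil8\ell/D_{\min}\rceil$. Call a time $t>n$ *ambiguous* if some state $k\ne\theta_t$ satisfies

$$
\sum_{u\in(t-n,t]}D(\theta_u\|k)<H.\tag{7}
$$

Let $\mathcal A$ be the set of ambiguous times. This set is deterministic. The first lemma shows that all other times contribute only lower-order terms.

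**Lemma 1.** For all sufficiently small $\alpha$ and every sequence with at most $S$ switches, the two-layer filter satisfies

$$
\mathrm{Err}\le|\mathcal A|+C\big(S\ell^{2/3}+\ell+T\alpha\ell^2\big).\tag{8}
$$

*Proof:* See Supplementary Material II and III.

**Lemma 2.** Every admissible sequence has $|\mathcal A|\le H(\kappa S+M/D_{\min})$.

*Proof:* See Supplementary Material IV.

**Theorem 2.** The two-layer filter with $\alpha=\varepsilon/L^2$ has $R(F)\le(\kappa+o(1))SL$. Consequently,

$$
R^\star=(\kappa+o(1))\,S\log(T/S).
$$

*Proof:* Here $\ell=(1+o(1))L$ and $T\alpha\ell^2=O(S)$. Combine Lemmas 1 and 2, let $\eta\downarrow0$, and apply Theorem 1. ∎

**Remark 1.** The second layer costs nothing to first order on the stationary chains in (1). A window without a switch is not ambiguous. If a window contains exactly one switch, from $i$ to $j$, then (7) forces $k=i$, and each switch produces at most $Hw(i,j)$ such times. A window contains two or more switches with probability $O(\varepsilon^2n^2)$. Averaging (8) over the chain, with $\alpha=\varepsilon/\log^2(1/\varepsilon)$, therefore bounds the long-run error rate by (1).

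## IV. Worst-Case Penalty of the αβ-HMM

### A. An Upper Bound Determined by the Graph

Define

$$
\Pi(G)=\max_{i\in\Theta}\ \max_{\{j,j'\}\text{ an edge}}\ \big[d(i,j)+d(i,j')\big].\tag{9}
$$

This number is either $2\,\mathrm{diam}(G)-1$ or $2\,\mathrm{diam}(G)$. It equals $1$ for $M=2$, $2$ for the complete graph with $M\ge3$, and $2M-3$ for the path on $M$ states.

**Theorem 3.** For every $\eta>0$ and all sufficiently small $\alpha>0$, the αβ-HMM with $\beta=1$ satisfies

$$
\mathrm{Err}\le(1+\eta)\,\ell\sum_{\text{dwells}}\frac1{D_j}+C\big(S+1+T\alpha\ell^2\big),\tag{10}
$$

where $j$ is the state of the dwell. With $\alpha=\varepsilon/L^2$, it has $R(F)\le(\Pi(G)+o(1))R^\star$.

*Proof:* See Supplementary Material V.

### B. A Matching Example

The idea is to let state $0$ explain the data of two adjacent states $1$ and $2$ moderately well, while $1$ and $2$ explain each other's data badly. After a long stay in $0$, the environment alternates between $1$ and $2$. It leaves each just before the filter would recognize it. Every visit erases the evidence collected for the other state, so the filter keeps reporting $0$. The environment thus obtains a full detection delay at every switch without traveling back to $0$.

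Let $M\ge3$. Label the states so that $\{1,2\}$ is an edge and $\Pi(G)=d(0,1)+d(0,2)$. This is possible because an edge containing $i$ contributes only $1$ in (9).

For a large number $K$, put $K_{0j}=K/d(0,j)$ for $j=1,2$, and put $K_{im}=K^2$ for all other pairs $i\ne m$. The observation alphabet consists of $\Theta$ and a blank symbol $\varnothing$, with

$$
f_i(\varnothing)=\tfrac12,\qquad f_i(m)=\tfrac12e^{-K_{im}}\ \ (m\ne i),\qquad f_i(i)=\tfrac12-\sum_{m\ne i}f_i(m).\tag{11}
$$

We have $K/M\le K_{im}\le K^2$. For large $K$, $f_i(i)\ge1/4$ and every log-likelihood ratio is at most $K^2$ in absolute value. The model therefore also satisfies the three assumptions of [1].

Write $o_K(1)$ for a term that vanishes as $K\to\infty$. In $D(m\|i)$, the letters other than $m$ contribute $O(K^2e^{-K/M})$, so $D(m\|i)=K_{im}/2+o_K(1)$. A cycle in (3) leaves $0$ at most once. If it steps from $0$ to $j\in\{1,2\}$, its total distance is at least $2d(0,j)$. All other steps have weight $O(K^{-2})$. Hence

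$$
\kappa\le\frac{1+o_K(1)}K,\qquad \bar w:=\frac{w(0,1)+w(0,2)}2=\frac{\Pi(G)+o_K(1)}K.\tag{12}
$$

For $\beta_0>0$, let $\mathcal H(\beta_0)$ consist of:

- **(a)** all αβ-HMM filters, with no lower bound on $\beta>0$;
- **(b)** all filters (5) with an arbitrary stochastic matrix, an arbitrary initial belief, and $\beta\ge\beta_0$.

All parameters may depend on the model, $G$, $T$ and $S$.

For $m\ne0$, define the scaled log-belief ratio $y_m=\beta^{-1}\log(\mu(0)/\mu(m))$. Let $\tilde y_m$ be the same quantity after the prediction step. The next lemma shows that any reasonably accurate filter in this class gives up a lead only slowly.

**Lemma 3.** Fix $\eta\in(0,1/20]$ and $\beta_0>0$, and let $Y=(1-4\eta)L$. Take $K$ sufficiently large in (11), and then $L$ sufficiently large. If $F\in\mathcal H(\beta_0)$ has $R(F)\le\bar wSL$, then at every belief where $0$ leads,

$$
\tilde y_m\ge\min\{y_m,Y\}-\sqrt K\qquad\text{for all }m\ne0.\tag{13}
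$$

*Proof:* See Supplementary Material VI.

**Theorem 4.** Let $G$ be a connected undirected graph on $M\ge3$ states, and let $\zeta,\beta_0>0$. For every sufficiently large fixed $K$, the model (11) satisfies

$$
\liminf\ \inf_{F\in\mathcal H(\beta_0)}\frac{R(F)}{R^\star}\ \ge\ \Pi(G)-\zeta .
$$

*Proof:* See Supplementary Material VII.

By Theorems 3 and 4, the supremum over observation models of the asymptotic penalty of the best-tuned αβ-HMM is exactly $\Pi(G)$. For $M=2$ this follows from Theorem 3 alone. The supremum is the same for the larger class $\mathcal H(\beta_0)$, even though its members can be adapted to $G$.

**Remark 2.** On these models the penalty is not caused by the equal-exit approximation studied in [1]. Freeing all $M(M-1)$ transition parameters leaves it in place. It disappears once the hidden state carries one extra bit recording whether a switch was recent.

## V. Parameter Selection and Tuning

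The two-layer filter needs only a rough value of the switching rate. By (8), it is first-order minimax whenever $\log(1/\alpha)\sim L$ and $\alpha L/\varepsilon\to0$. A constant-factor error in $\varepsilon$ is therefore harmless, and no tempering is needed.

The original filter is already first-order minimax in two common cases. One is $M=2$. The other is unrestricted switching with symmetric divergences, as for Gaussian observations with a common covariance. There $\kappa=1/D_{\min}$, and (10) matches Theorem 1.

These conclusions are asymptotic. The relative remainder in (8) is of order $\ell^{-1/3}$ for fixed $\eta$, and we make no claim about the gain at moderate switching rates.

## VI. Conclusion and Future Work

Under a switching budget, the best possible worst-case error is set by the cycle ratio (3), and a two-layer equal-exit filter attains it to first order. The αβ-HMM can be improved by the factor $\Pi(G)$ and by no larger factor. On a line of states this factor grows linearly with their number.

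We have not determined the exact penalty for each individual observation model. Misspecified likelihoods, environments that react to the observations, and general transition matrices with $\beta\to0$ also remain open.

## Supplementary Material

### I. Proof of Theorem 1

Fix $\eta\in(0,1/2)$. Take an optimal cycle in (3), with $p$ steps and total distance $\Delta$. Divide time into $Q=p\lfloor S/\Delta\rfloor\le S$ blocks of length $b=\lfloor T/Q\rfloor\ge e^L-1$, and keep the state constant after the last block. Each block performs the next step of the cycle along a shortest path, at one edge per time step. The resulting sequence is admissible. We randomize the timing independently in each block.

Consider a block that moves from $i$ to $j$, and measure time from its start. Let $k=\lfloor(1-2\eta)Lw(i,j)\rfloor$ and $b'=b-M-k$. With probability $\eta$, remain at $i$ through time $b-M$ and then move. Call this law $\mathbb P_\infty$. Otherwise, choose $\tau$ uniformly from $\{1,\dots,b'\}$ and start moving just after $\tau$. Call this law $\mathbb P_\tau$.

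The log-likelihood ratio of $\mathbb P_\tau$ to $\mathbb P_\infty$ through time $\tau+u$ has at most $M$ transit terms, followed by i.i.d. terms of mean $D(j\|i)$. By the strong law, with $\mathbb P_\tau$-probability $1-o(1)$ it stays below $(1-\eta)L$ for all $u\le k$. This holds uniformly in $\tau$. A change of measure gives

$$
\mathbb P_\tau[\hat\theta_{\tau+u}=j]\le o(1)+e^{(1-\eta)L}\,\mathbb P_\infty[\hat\theta_{\tau+u}=j].
$$

Let $\Phi=\sum_{t\le b-M}\mathbb P_\infty[\hat\theta_t=j]$. Under $\mathbb P_\tau$, the true state is $j$ for $M\le u\le k$. The expected number of errors in the block is therefore at least

$$
\eta\Phi+(1-\eta)\Big(k-o(L)-\frac{k\,e^{(1-\eta)L}}{b'}\Phi\Big).
$$

The coefficient of $\Phi$ is eventually positive, so this is at least $(1-\eta)k-o(L)$, uniformly over filters and blocks. Summing over blocks gives $(1-\eta)(1-2\eta)(1-o(1))\kappa SL$. The maximum over sequences is at least this average. Let $\eta\downarrow0$. ∎

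### II. Comparing Paths on a Window

The following facts apply to the two-layer filter and to the αβ-HMM with $\beta=1$. The splicing step is a form of the error-event argument for trellis decoders [10].

Fix a window $(t-n,t]$ of any length $n\le t$, and a state $x$ of the filter's own chain at time $t-n$. For a path $\phi$ in $\Theta$ on the window, let $W_x(\phi)$ be its probability under that chain started from $x$. Put

$$
\Lambda(\phi)=\prod_u\frac{f_{\phi_u}(\xi_u)}{f_{\theta_u}(\xi_u)},\qquad Z_x(m)=\sum_{\phi:\,\phi_t=m}W_x(\phi)\Lambda(\phi).
$$

The belief in $m$ at time $t$ is proportional to a mixture of the $Z_x(m)$, weighted by the belief at time $t-n$. Call $x$ *bad* if $\sum_{m\ne\theta_t}Z_x(m)\ge Z_x(\theta_t)$. An error at time $t$ requires a bad $x$, and there are at most $2M$ choices of $x$. It thus suffices to bound the probability that a fixed $x$ is bad.

Suppose $\phi_t\ne\theta_t$. Let $r$ be the last time in the window with $\phi_r=\theta_r$, or $r=t-n$ if there is none. Let $\psi$ be the restriction of $\phi$ to $(r,t]$, which is wrong at every time. Let $\phi^\sharp$ follow $\phi$ through time $r$ and follow $\theta$ afterward.

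Then $\Lambda(\phi)=\Lambda(\phi^\sharp)\Lambda(\psi)$, and $\phi\mapsto\phi^\sharp$ is injective for fixed $(r,\psi)$. So if $W_x(\phi)\le c(r,\psi)W_x(\phi^\sharp)$ on a set $\mathcal B$ of such paths, then

$$
\sum_{\phi\in\mathcal B}W_x(\phi)\Lambda(\phi)\le Z_x(\theta_t)\sum_{r,\psi}c(r,\psi)\Lambda(\psi).\tag{14}
$$

Let $J(\phi)$ count the jumps of $\phi$, starting from the state of $x$. Let $J(\psi)$ and $N_r$ count the jumps of $\phi$ and $\phi^\sharp$ in $(r,t]$. Both are determined by $x$, $r$ and $\psi$.

For $0<s\le1$, put $\rho_s(j,m)=\int f_m^sf_j^{1-s}$. Then $\mathbb E\Lambda(\psi)^s=\prod_u\rho_s(\theta_u,\psi_u)$, and in particular $\mathbb E\Lambda(\psi)=1$. Assumption 1 gives $\rho:=\max_{j\ne m}\rho_{1/2}(j,m)<1$. The Rényi divergence $-s^{-1}\log\rho_s(j,m)$ tends to $D(j\|m)$ as $s\downarrow0$ [11]. We can therefore fix $s=s(\eta)\in(0,1)$ with

$$
\rho_s(j,m)\le e^{-sD(j\|m)/(1+\eta)}\qquad\text{for all }j,m.\tag{15}
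$$

Finally, for $z>0$ and paths of length $k$ following a given state,

$$
\sum_\psi z^{J(\psi)}\le(1+Mz)^k,\qquad \sum_{\psi:\,J(\psi)\ge1}z^{J(\psi)}\le(1+Mz)^k-1.\tag{16}
$$

We combine these facts with Markov's inequality and with $(\sum z_a)^s\le\sum z_a^s$ for $z_a\ge0$.

### III. Proof of Lemma 1

Take $\alpha$ small, so that in particular $\alpha\le\gamma$.

**Step 1: times far from a switch.** Suppose that $\theta\equiv j$ on a window of length $n'=\lceil8\ell^2\rceil$ ending at $t$. We show that the error probability at $t$ is $O(\alpha\ell^2)$.

From any $x$, the chain can reach settled $j$ within two steps and remain there, using only the true likelihood. Hence $Z_x(j)\ge\alpha\delta/2$.

First consider two-layer paths that end in a wrong state and last occupy settled $j$ at a time $r\in[t-n',t)$. Their total weight is at most $\nu_rV_r$. Here $\nu_r$ is the weight of all paths from $x$ to settled $j$ at time $r$, and $V_r$ is the weight of all continuations that leave it at the next step. All weights include the factor $\Lambda$. We have $Z_x(j)\ge\nu_r/2$ and $\mathbb EV_r\le M\alpha$. So these paths have total weight below $Z_x(j)/2$, except with probability $4Mn'\alpha$.

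The remaining paths never occupy settled $j$. Let $V'$ be the weight of those that are in a wrong state at least $n'/2$ times. Since $W_x(\phi)\le\gamma^{J(\phi)}$,

$$
\mathbb E\sqrt{V'}\le(1+M\sqrt\gamma)^{n'}\rho^{n'/2}\le\rho^{n'/4}.
$$

Let $V''$ be the weight of the others. They occupy recent $j$ more than $n'/2$ times without settling, so

$$
\mathbb EV''\le(1-\delta)^{n'/2-1}\le2\alpha^4.
$$

Thus $V'+V''<\alpha\delta/4\le Z_x(j)/2$, except with probability $O(\alpha)$. This proves the claim.

**Step 2: other times.** Use the window length $n=\lceil8\ell/D_{\min}\rceil$. Call $t>n$ *crowded* if $(t-\ell^{2/3},t]$ contains a switch, or if $(t-n,t]$ contains more than $\ell^{1/3}$ switches. There are at most $S(\ell^{2/3}+1)+Sn/\ell^{1/3}=O(S\ell^{2/3})$ crowded times.

Suppose that $t>n$ is neither crowded nor ambiguous. We show that its error probability is $O(\sqrt\gamma)$.

Let $\lambda_x=\alpha/\gamma$ if $x$ is settled, and $\lambda_x=1$ if it is recent. Then

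$$
W_x(\phi)\le\lambda_x\gamma^{J(\phi)}\ \text{ if }J(\phi)\ge1,\qquad W_x(\phi)\ge c\,\lambda_x\gamma^{J(\phi)}\ \text{ for all }\phi.\tag{17}
$$

For the upper bound, each specified jump has conditional probability at most $\gamma$, and the first jump from a settled start has probability $\alpha$. For the lower bound, keep only the two-layer path that never moves from the recent layer to the settled layer. Its steps without a jump contribute at least $(1-\delta-M\gamma)^n\ge c$, because $n\delta=O(1)$.

By (14) and (17), the nonconstant paths with a wrong endpoint have total weight at most $CUZ_x(\theta_t)$, where

$$
U=\sum_{r,\psi}\gamma^{J(\psi)-N_r}\Lambda(\psi).
$$

If $t-r\le\ell^{2/3}$, then $N_r=0$ and $J(\psi)\ge1$. In all cases $N_r\le N:=\ell^{1/3}+1$. By (16),

$$
\mathbb E\sqrt U\le\sum_{k\ge1}\rho^k\big[(1+M\sqrt\gamma)^k-1\big]+\gamma^{-N/2}\sum_{k>\ell^{2/3}}\big[\rho(1+M\sqrt\gamma)\big]^k .
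$$

The first sum is $O(\sqrt\gamma)$. The second term is at most $\exp(C\ell^{1/3}\log\ell-c\ell^{2/3})$, which is smaller. Hence $CU<1/2$, except with probability $O(\sqrt\gamma)$.

The only other wrong path is the one with no jump. It stays at the state $k$ of $x$, and it arises when $k\ne\theta_t$. Its weight is at most $\Lambda(\phi)$, whereas $Z_x(\theta_t)\ge W_x(\theta)\ge c\alpha\gamma^N$. Since $t$ is not ambiguous, (15) gives

$$
\mathbb P\big[\Lambda(\phi)\ge c\alpha\gamma^N/2\big]\le C(\alpha\gamma^N)^{-s}e^{-sH/(1+\eta)}=e^{-s\eta\ell/(1+\eta)+o(\ell)}=O(\sqrt\gamma).
$$

This proves the claim.

**Step 3: summation.** Count one error for each time that is ambiguous, crowded, or at most $n$. Step 1 covers all but $(S+1)n'$ of the remaining times, and these covered times contribute $O(T\alpha\ell^2)$. By Step 2, the rest contribute $O((S+1)n'\sqrt\gamma)=O(S+1)$. This gives (8). ∎

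### IV. Proof of Lemma 2

Let $g=H/D_{\min}\le n/4$. If $k$ satisfies (7), then fewer than $g$ times in the window have $\theta_u\ne k$. So $k$ is unique, and we call it the *witness* of $t$.

Two ambiguous times at distance at most $g$ have the same witness. Indeed, their windows share at least $3n/4$ times, and fewer than $n/2$ of these disagree with one witness or the other.

The *anchor* of an ambiguous time $t$ is the last $u<t$ at which $\theta_u$ equals its witness. It satisfies $t-u<g$. Group the ambiguous times by anchor.

A group with anchor $u$ lies inside the window of its last member. So (7) gives $\sum_{t\in\text{group}}D(\theta_t\|\theta_u)<H$. Let $v$ be a member that minimizes the summand. The group then has at most $Hw(\theta_u,\theta_v)$ members.

If $u'>u$ is another anchor, then $u'>v$. Otherwise $u<u'\le v$, and $v$ is within $g$ of any member of the second group. The two witnesses then coincide, so $\theta_{u'}=\theta_u$. This contradicts the choice of $u$ as the anchor of $v$.

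The selected times therefore interlace as $u_1<v_1<u_2<v_2<\cdots$. The sequence $\theta_{u_1},\theta_{v_1},\theta_{u_2},\dots$ has total graph distance at most $S$. By (4),

$$
|\mathcal A|\le H\sum_a w(\theta_{u_a},\theta_{v_a})\le H(\kappa S+M/D_{\min}).\qquad∎
$$

### V. Proof of Theorem 3

Choose a constant $A$ with $s\,(AD_{\min}/(1+\eta)-1)\ge1$. Suppose that $\theta\equiv j$ on a window of length $n\le A\ell$. For the equal-exit chain and small $\alpha$,
$$\tfrac12\alpha^{J(\phi)}\le W_x(\phi)\le\alpha^{J(\phi)}.$$
So (14) holds with $c(r,\psi)=2\alpha^{J(\psi)-N_r}$.

Here $N_r=0$ and $J(\psi)\ge1$, except when $r=t-n$ and $x\ne j$, in which case $N_r=1$. Let $U_0$ and $U_1$ be the corresponding parts of the sum in (14). By (15) and (16),

$$
\mathbb EU_0\le2\sum_{k\le n}\big[(1+M\alpha)^k-1\big]\le C\alpha\ell^2,\qquad
\mathbb EU_1^s\le2\alpha^{-s}(1+M\alpha^s)^ne^{-snD_j/(1+\eta)}.
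$$

The error probability is thus at most

$$
C\alpha\ell^2+C\exp\big(s[\ell-nD_j/(1+\eta)]\big).
$$

At the $k$th time of a dwell, take $n=\min\{k,\lfloor A\ell\rfloor\}$. For $k>A\ell$ the second term is $O(\alpha)$. For smaller $k$, bound it by $1$ until the exponent becomes negative, and sum a geometric series afterward. This gives (10).

Now let $j,j'$ be adjacent, and choose $i,i'$ with $1/D_j=w(i,j)$ and $1/D_{j'}=w(i',j')$. Applying (4) to the closed sequence $i,j,i',j',i$ gives

$$
\frac1{D_j}+\frac1{D_{j'}}\le\kappa\big[d(i,j)+d(j,i')+d(i',j')+d(j',i)\big]\le2\kappa\,\Pi(G).
$$

Pairing consecutive dwells bounds the sum in (10) by $\kappa\Pi(G)S+C$. Set $\alpha=\varepsilon/L^2$, let $\eta\downarrow0$, and use Theorem 1. ∎

### VI. Proof of Lemma 3

**Step 1: a belief that withstands prescribed words.** Fix a state $i$ and at most $M$ observation words, each with probability at least $e^{-(1-\eta)L}$ under $f_i$. We claim that the filter can reach a belief at which $i$ leads, and from which $i$ still leads after every prefix of each word.

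Every letter has probability at most $1/2$, so each word has length at most $k_0=\lfloor2L\rfloor$. Run the filter on the admissible sequence $\theta\equiv i$, and let $e_t$ be the probability that $i$ does not lead at time $t$. Since $\sum_te_t\le\bar wSL$, some $t$ satisfies

$$
e_t+\dots+e_{t+k_0}=O(\varepsilon L^2).
$$

The event that $\mu_t$ fails the claim for a given word is independent of the observations after time $t$. If this event occurs and that word is observed next, then $i$ fails to lead at some time in $[t,t+k_0]$. The event therefore has probability $O(\varepsilon L^2e^{(1-\eta)L})=o(1)$. A union bound over the words proves the claim.

**Step 2: class (b).** Fix $i$. For each $m\ne i$, use the word consisting of $k=\lfloor(1-\eta)L/(K_{im}+1)\rfloor$ copies of the letter $m$. Let $\mu$ be the belief from Step 1, and put

$$
q=\big(f_i(m)/f_m(m)\big)^\beta\le(2e^{-K_{im}})^\beta .
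$$

State $i$ still leads after the first letter, so $p_{im}/M\le\tilde\mu(m)\le q$. For large $K$, this gives $p_{im}\le1/(2M)$, uniformly in $\beta\ge\beta_0$. Since $i$ and $m$ were arbitrary, every diagonal entry of $P$ is at least $1/2$.

Now run (5) without normalization on the whole word, starting from $\mu$. The path that jumps from $i$ to $m$ at once shows that the final weight of $m$ is at least
$$(p_{im}/M)\,2^{-k}f_m(m)^{\beta k}.$$
Since $i$ leads at each step, its weight is multiplied by at most $Mf_i(m)^\beta$ per step. It also leads at the end, so $p_{im}\le M(2Mq)^k$.

For large $K$, we have $-\log(2Mq)\ge\beta(1-\eta)(K_{im}+1)$. Hence, for large $L$,

$$
p_{im}\le p_*:=Me^{-\beta(1-2\eta)L}\qquad(i\ne m).
$$

Consider any belief where $0$ leads, and put $z=\min\{y_m,Y\}$. Since $\mu(0)\ge1/M$,

$$
\frac{\tilde\mu(m)}{\tilde\mu(0)}\le\frac{e^{-\beta z}+Mp_*}{1-Mp_*}\le e^{-\beta z}\,\frac{1+M^2e^{-2\eta\beta L}}{1-Mp_*}.
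$$

Thus $\tilde y_m\ge z-o(1)$, uniformly in $\beta\ge\beta_0$. This implies (13).

**Step 3: class (a).** The case $\alpha=0$ is immediate, so let $\alpha>0$. The prediction step maps $u=\mu(m)/\mu(0)$ to

$$
\tilde u=(1-h)u+h,\qquad h=\frac{\alpha}{(1-\alpha M)\mu(0)+\alpha}\in[\alpha,1].
$$

Moreover, $h\le M\alpha$ when $0$ leads.

Take $m=1$ and $v=\max\{1-u,0\}$. Prediction multiplies $v$ by at most $1-\alpha$. The measurement step multiplies $u$ by at least $e^{-\beta K^2}$, so it increases $v$ by at most $\beta K^2$. Initially $v=0$. Therefore $v\le\min\{1,\beta K^2/\alpha\}$ at every reachable belief.

Apply Step 1 with $i=0$ to a word made of $k_1=\lfloor\eta L\rfloor$ blanks followed by $k_2=\lfloor(1-2\eta)L/(K_{01}+1)\rfloor$ copies of the letter $1$. The blanks multiply $v$ by at most $e^{-\alpha k_1}$.

During the remaining letters, $u\le1$, so prediction does not decrease $u$. For large $K$ and $L$, these letters together multiply $u$ by at least $(e^{K_{01}}/2)^{\beta k_2}\ge e^{\beta Y}$. Since $0$ still leads at the end,

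$$
1-e^{-\beta Y}\le\min\{1,\beta K^2/\alpha\}\,e^{-\alpha k_1}.\tag{18}
$$

If $\beta Y\ge1$, then (18) gives $\alpha k_1\le2e^{-\beta Y}$.

If $\beta Y<1$, the left side of (18) is at least $\beta Y/2$. As $k_1\le Y$, we obtain $\alpha k_1e^{\alpha k_1}\le2K^2$, and so $\alpha k_1\le\log(2K^2)$.

In both cases $\alpha k_1e^{\beta Y}\le3\log(2K^2)$. Since $Y\le2k_1/\eta$,

$$
\alpha Ye^{\beta Y}\le(6/\eta)\log(2K^2).
$$

Finally, consider any belief where $0$ leads and any $m\ne0$. With $z=\min\{y_m,Y\}$, we have $\tilde u\le e^{-\beta z}\big(1+h(e^{\beta z}-1)\big)$. Therefore

$$
\tilde y_m\ge z-\frac{h(e^{\beta z}-1)}\beta\ge z-M\alpha Ye^{\beta Y}\ge z-\frac{6M}\eta\log(2K^2).
$$

This is at least $z-\sqrt K$ for large $K$. ∎

### VII. Proof of Theorem 4

Fix $\eta\in(0,1/20]$ and a sufficiently large $K$. We show that, for large $S$ and $L$, every $F\in\mathcal H(\beta_0)$ satisfies

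$$
R(F)\ge(1-11\eta)\,\bar wSL.\tag{19}
$$

Together with (12) and Theorem 2, this proves the theorem on choosing $\eta$ small and then $K$ large. We may assume $R(F)\le\bar wSL$, so that (13) holds.

**Step 1: one burst.** Put

$$
B=\lceil M/\eta\rceil,\qquad n_0=\lceil L/K\rceil,\qquad n_j=\lfloor(1-7\eta)Lw(0,j)\rfloor\quad(j=1,2).
$$

All three lengths are at least $L/K$. A *burst* starting at time $t_0$ proceeds as follows:

1. Remain at $0$ through time $t_0+n_0$.
2. Follow a shortest path to $1$.
3. Spend $n_1$ steps at $1$ and then $n_2$ steps at $2$, and do this $B$ times.
4. Follow a shortest path back to $0$.

A burst lasts $O(L)$ steps and uses at most $2B+2M$ switches. We claim that there is an event of probability $1-o(1)$ on which the following holds: if $0$ leads throughout $[t_0,t_0+n_0]$, then it leads strictly throughout stage 3.

For $m\ne0$, let $X_u(m)=\log(f_0(\xi_u)/f_m(\xi_u))-\sqrt K$. If $0$ leads at time $u-1$, then (13) gives
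$$y_m(u)\ge\min\{y_m(u-1),Y\}+X_u(m).$$
So if $0$ leads throughout $[t_0,t)$, then

$$
y_m(t)\ge\min\Big\{\sum_{u\in(t_0,t]}X_u(m),\ \ Y+\min_{t_0<r<t}\sum_{u\in(r,t]}X_u(m)\Big\}.\tag{20}
$$

When $\theta_u=j$, the mean of $X_u(m)$ is $D(j\|m)-D(j\|0)-\sqrt K$. For large $K$, the stays in stages 1 and 3 therefore behave as follows.

- If $j\ne m$, the mean is at least $K^2/4$ per step. A complete stay contributes at least $KL/4\ge2L$.
- If $j=m$, the mean is at least $-(1+\eta)D(j\|0)$ per step. Any part of the stay contributes at least $-(1-6\eta)L$.

The transit steps contribute $O(1)$. Any two stays at $m$ are separated by a complete stay at another state. Thus every interval sum up to the end of stage 3 has mean at least $-(1-6\eta)L-O(1)$. For $t\ge t_0+n_0$, the sum over $(t_0,t]$ also includes stage 1, so its mean is at least $L-O(1)$.

There are $O(L)$ independent bounded terms. By Kolmogorov's inequality, with probability $1-o(1)$ all interval sums are within $\eta L$ of their means, for all $m$. On this event the right side of (20) is at least $\eta L-O(1)>0$ for every $t>t_0+n_0$ up to the end of stage 3. Induction on $t$ proves the claim. The $o(1)$ term does not depend on the filter.

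**Step 2: repeating the burst.** Divide time into $Q=\lfloor S/(2B+2M)\rfloor$ epochs of length $\lfloor T/Q\rfloor\ge e^L-1$. We construct a deterministic sequence one epoch at a time. Each epoch begins and ends in state $0$, and the state remains $0$ after the last epoch.

Given the earlier epochs, consider the continuation that stays at $0$. The first half of the current epoch contains at least $ce^L/L$ disjoint blocks of $n_0+1$ consecutive times. There are two cases.

- In every block, the probability that $0$ fails to lead at some time exceeds $\eta$. Then keep the state at $0$. The epoch contributes at least $c\eta e^L/L\ge B(n_1+n_2)$ expected errors.
- In some block $[t_0,t_0+n_0]$, state $0$ leads throughout with probability at least $1-\eta$. Then start a burst at $t_0$. It fits inside the epoch and does not change the law of the observations through time $t_0+n_0$. By Step 1, the epoch contributes at least $(1-2\eta)B(n_1+n_2)$ expected errors.

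Later choices do not affect earlier errors, and the resulting sequence is admissible. Hence

$$
R(F)\ge(1-2\eta)\,QB(n_1+n_2)=(1-o(1))(1-2\eta)(1-7\eta)\frac B{B+M}\,\bar wSL.
$$

Since $B/(B+M)\ge1-\eta$, this gives (19). ∎
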